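# First-Order Young–Jucys–Murphy Mixers and the Universality of Equivariant Quantum Ansätze

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $S_n$-equivariant convolutional quantum alternating ansatz of Zheng, Li, Liu, Strelchuk and Kondor alternates a path-connected problem Hamiltonian with 4-local mixers that are quadratic in the Young–Jucys–Murphy (YJM) elements. We determine when the quadratic terms are needed. The 2-local mixers that are linear in the YJM elements are universal on an irrep, for every path-connected Hamiltonian, unless the Young diagram is a hook or is self-conjugate. For those diagrams we list all Lie algebras that can be generated. On qubits there are no exceptions, even when all spin sectors are controlled together. The proof rests on the fact that content vectors lie on a sphere, which forces the generated algebra to act through a minuscule representation. This gives an exact universality criterion for commuting mixers with simple spectrum on a sphere. It also classifies the algebras generated by single-qubit $Z$ rotations and one path-connected Hamiltonian on an arbitrary set of bit strings.

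## I. Introduction

Many variational quantum algorithms alternate two kinds of evolution. One is diagonal in a preferred basis, and the other moves amplitude between basis states. The quantum approximate optimization algorithm (QAOA) and its constrained versions have this form [2, 3]. A basic design question is how rich the diagonal family must be for the circuit to be universal.

For systems with $\mathrm{SU}(d)$ symmetry, Zheng, Li, Liu, Strelchuk and Kondor [1] proposed the $S_n$-equivariant convolutional quantum alternating ansatz ($S_n$-CQA). Its mixers $\sum\beta_{jl}X_jX_l$ are built from the YJM elements $X_j$ and are diagonal in the Young basis. They proved that these mixers, together with any path-connected problem Hamiltonian, generate all unitaries on an $S_n$ irrep. Their proof follows Kuranishi [4] and needs distinct transitions to have distinct frequencies. The $X_j$ alone violate this condition, already for the diagram $(4,2)$, and the products $X_jX_l$ were added to restore it. The products raise the locality from two to four and the number of parameters per layer from $O(n)$ to $O(n^2)$. We ask whether the resonances obstruct universality itself or only its proof.

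Existing results do not settle this. Connectivity criteria in quantum control assume nonresonance [5], impose further bracket conditions [6], or assume that all diagonal unitaries are available [7]. Results on symmetric circuits assume control of the individual transpositions. Transpositions suffice for qubits [8]. Marin [9] computed the Lie algebra they generate in general, and found that it is smaller on hooks and self-conjugate diagrams; see also [10]. Hulse, Liu and Marvian [11] showed that one additional 3-qudit gate removes these obstructions. In our setting the controls are $n-1$ commuting operators, and only connectivity is known about the remaining Hamiltonian.

In Section III A we show that obstructions of Marin's two kinds are nevertheless the only ones (Theorem 1). In Section III B we treat all commuting mixers whose joint spectrum is simple and lies on a sphere (Theorem 2), and apply this to QAOA with arbitrary constraints (Theorem 3). The closest classifications there assume that all of fermionic linear optics is available [12], or that the generators are Pauli strings [13]. In Section III C we control several irreps at once (Theorem 4). Marin's theorem and the sufficiency of 3-local gates follow from two particular choices of the problem Hamiltonian.

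Identifying a group from a known torus through minuscule weights is an idea familiar from the work of Serre [14]. Testerman and Zalesski [15] study subgroups that contain a regular torus, using representations with weights of multiplicity one. Quadrics through the vertices of polytopes such as ours are studied in the theory of Delaunay polytopes [16]. Our contribution is to connect these ideas through the sphere and to work out the geometry of content vectors. Complete proofs are in the Supplemental Material (SM).

## II. Background on Young Bases and Commuting Mixers

By Schur–Weyl duality, an $\mathrm{SU}(d)$-symmetric operator on $n$ qudits is a collection of operators on the $S_n$ irreps $S^\lambda$, where $\lambda\vdash n$ has at most $d$ rows. Write $f^\lambda=\dim S^\lambda$. A prime denotes transposition of a diagram or tableau. The diagram $\lambda$ is *self-conjugate* if $\lambda=\lambda'$, and is a *hook* if $\lambda=(n-k,1^k)$.

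We use the following facts [17]. The Young basis $\{v_T\}$ of $S^\lambda$ is indexed by standard tableaux. The YJM elements $X_j=\sum_{i<j}(i\,j)$, with $X_1=0$, satisfy $X_jv_T=\alpha_T(j)v_T$. Here $\alpha_T(j)$ is the content (column minus row) of the box containing $j$. The *content vector* $\alpha_T$ determines $T$. Any two standard tableaux of the same shape are connected, through standard tableaux, by exchanges of consecutive entries.

Let $W_\lambda\subset\mathbb R^n$ be the set of content vectors of shape $\lambda$. Its elements are rearrangements of one list of numbers, so **$W_\lambda$ lies on a sphere** centered at the origin. Also $W_{\lambda'}=-W_\lambda$.

A tableau of hook shape $(n-k,1^k)$ is described by bits $x_2,\dots,x_n$ with sum $k$, where $x_j=1$ if $j$ lies below the first row. Then

$$\alpha_T(j)=(j-1)(1-x_j)-(x_2+\dots+x_j). \tag{1}$$

This affine change of variables is triangular and invertible. Reading the bits as fermionic occupation numbers identifies $S^\lambda$ with $\Lambda^k\mathbb C^{n-1}$.

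**Definition 1.** For a finite set $W\subset\mathbb R^r$, let $\mathfrak t_W$ consist of the diagonal matrices $i\,\mathrm{diag}(\phi(w))_{w\in W}$ with $\phi$ real and affine. A *completion* of $W$ is a Lie algebra $\mathfrak g$ with $\mathfrak t_W\subset\mathfrak g\subset\mathfrak u(\mathbb C^W)$ that acts irreducibly.

As in [1], a Hermitian matrix $H$ is *path-connected* if the graph of its nonzero off-diagonal entries is connected. The invariant subspaces of $\mathfrak t_W$ are the coordinate subspaces. Hence $\mathfrak t_W$ and $iH$ generate a completion exactly when $H$ is path-connected. By Schur's lemma, a completion is $i\mathbb RI\oplus\mathfrak s$, where $\mathfrak s=[\mathfrak g,\mathfrak g]$ is semisimple.

**Definition 2.** Suppose that $W$ is centrally symmetric, say $W=c-W$. A *self-dual algebra* consists of all skew-Hermitian matrices preserving a symmetric or skew-symmetric bilinear form with matrix $\epsilon_w\delta_{w+w',c}$, where $|\epsilon_w|=1$. It is a copy of $\mathfrak{so}(|W|)$ or $\mathfrak{sp}(|W|)$.

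## III. First-Order Convolutional Quantum Alternating Ansätze

The *first-order CQA* with problem Hamiltonian $H_P$ consists of the circuits

$$\prod_{t=1}^{p}\exp\Big(-i\sum_{j=2}^n\beta_{tj}X_j\Big)\exp(-i\gamma_tH_P) \tag{2}$$

with real parameters and arbitrary depth $p$. Together with global phases, they form the connected Lie group whose algebra is generated by $iI$, the $iX_j$ and $iH_P$ [18].

### A. Restricted Universality in $S_n$ Irreps

**Theorem 1.** *Let $\lambda\vdash n$ with $f^\lambda\ge2$, and let $H_P$ be any Hermitian operator on $S^\lambda$ that is path-connected in the Young basis. Then $iI,iX_2,\dots,iX_n,iH_P$ generate $i\mathbb RI\oplus\mathfrak s_\lambda$, where one of the following holds.*

*(a) $\mathfrak s_\lambda=\mathfrak{su}(S^\lambda)$.*

*(b) $\lambda=\lambda'$, $n\ge5$, and $\mathfrak s_\lambda$ is a self-dual algebra whose form pairs $v_T$ with $v_{T'}$.*

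*(c) $\lambda=(n-k,1^k)$ with $2\le k\le n-3$, and $\mathfrak s_\lambda$ is conjugate by a diagonal unitary to $\mathfrak{su}(n-1)$ acting on $\Lambda^k\mathbb C^{n-1}$.*

*Every algebra in this list occurs for some $H_P$.*

Call $\lambda$ *exceptional* if it has one of the shapes in (b) or (c). The circuits (2) are therefore universal for all path-connected $H_P$ if and only if $\lambda$ is not exceptional. No diagram with two rows is exceptional. The theorem assumes nothing about the locality of $H_P$.

For the proof, the sphere condition shows that $\mathfrak s_\lambda$ acts through a tensor product of minuscule representations. There is only one factor, because $W_\lambda$ is not a Cartesian product. For a non-hook with $n\ge5$, the set $W_\lambda$ has a rectangular face, which leaves only the standard representations of the classical algebras. Finally, $W_\lambda$ is centrally symmetric only when $\lambda=\lambda'$.

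A fixed gate can take the place of $H_P$. The following criterion was proved in [7] for the full diagonal torus, of dimension $f^\lambda$. Here the torus has dimension at most $n-1$.

**Corollary 1.** *Let $\lambda$ be non-exceptional and let $U$ be a unitary on $S^\lambda$. Then $U$, the first-order mixers and the global phases generate $\mathrm U(S^\lambda)$, unless $U$ permutes the coordinate subspaces of a partition of the tableaux into at least two blocks.*

### B. Spherical Spectra and Universality of QAOA

Call $W$ a *product* if $W=A+B$, where $|A|,|B|\ge2$ and $A-A$ is orthogonal to $B-B$. Let $\Delta(k,N)\subset\{0,1\}^N$ be the set of strings of weight $k$.

**Theorem 2.** *Let $W$ be a finite subset of a sphere with $|W|\ge3$. Then $\mathfrak t_W$ and $iH$ generate $\mathfrak u(\mathbb C^W)$ for every path-connected $H$ if and only if $W$ is none of the following:*

1. *a product;*
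2. *a centrally symmetric set;*
3. *a one-to-one affine image of $\Delta(k,N)$ of dimension $N-1$ or $N-2$, where $N\ge5$ and $2\le k\le N-2$;*
4. *a set affinely equivalent to the even-weight strings in $\{0,1\}^N$, where $N\ge5$;*
5. *a set similar to the 27 weights of a minuscule representation of $E_6$.*

Every set $F$ of bit strings lies on a sphere, and $\mathfrak t_F$ is spanned by $iI$ and the single-qubit operators $iZ_j$. Call $F$ *reduced* if no bit is constant on $F$ and no two bits are always equal or always opposite. Deleting redundant bits achieves this without changing $\mathfrak t_F$. The QAOA theorem of [1] uses all products $Z_jZ_l$. The next result describes what happens without them.

**Theorem 3.** *Let $F\subset\{0,1\}^m$ be reduced, let $H$ be path-connected on $\mathbb C^F$, and let $\mathfrak s$ be the semisimple part of the algebra generated by $\mathfrak t_F$ and $iH$. After flipping some bits and conjugating by a diagonal unitary, the bits split into blocks such that $F=\prod_aF_a$ and $\mathfrak s=\bigoplus_a\mathfrak s_a$, with $\mathfrak s_a$ simple and acting on $\mathbb C^{F_a}$. Each $\mathfrak s_a$ is one of the following:*

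- *the algebra $\mathfrak{su}(\mathbb C^{F_a})$;*
- *a self-dual algebra, with $F_a$ closed under complementation;*
- *a free-fermion algebra from the table below, with the $\ell$ bits of the block as occupation numbers.*

| $F_a$ | $\mathfrak s_a$ |
|---|---|
| weight $k$, where $2\le k\le\ell-2$ | $\mathfrak{su}(\ell)$ on $\Lambda^k\mathbb C^\ell$ |
| weights $k-1$ and $k$, where $2\le k\le\ell-1$ | $\mathfrak{su}(\ell+1)$ on $\Lambda^k\mathbb C^{\ell+1}$ |
| even weight | $\mathfrak{so}(2\ell)$, half-spin |
| all strings | $\mathfrak{so}(2\ell+1)$, spin, or $\mathfrak{so}(2\ell+2)$, half-spin |

For example, let $F$ be the independent sets of a connected graph with at least two vertices, as in a Rydberg blockade. Let $H$ be the uniform transverse field compressed to $\mathbb C^F$, which is path-connected. No edge of the graph can join two blocks, so there is one block. The set $F$ contains the zero string but not its complement, which rules out the self-dual case and the last row. It also contains a string together with all its neighbors, which rules out the first three rows. Thus local detunings and one global drive are universal on $\mathbb C^F$.

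### C. $\mathrm{SU}(d)$-Symmetric Circuits on Several Irreps

Let $\Lambda$ be a set of diagrams of size $n$, each with $f^\lambda\ge2$. A family of circuits is *semi-universal* on $\Lambda$ if it contains $\prod_{\lambda\in\Lambda}\mathrm{SU}(S^\lambda)$ [11]. This requires universality on each irrep and also independent control of different irreps.

**Theorem 4.** *Let $H_P\in\mathbb C[S_n]$ be Hermitian and path-connected on every $S^\lambda$ with $\lambda\in\Lambda$. Let $\mathfrak s$ be the semisimple part of the algebra generated by the $iX_j$ and $iH_P$ on $\bigoplus_{\lambda\in\Lambda} S^\lambda$. Exactly one simple ideal of $\mathfrak s$ acts nontrivially on each $S^\lambda$. Two different diagrams share an ideal only if they are conjugate or are both hooks.*

*Put $h(T)=\langle v_T,H_Pv_T\rangle$. The first-order CQA is semi-universal on $\Lambda$ if both of the following hold.*

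*(i) Whenever $\lambda,\lambda'\in\Lambda$ and $f^\lambda\ge3$, the sum $h(T)+h(T')$ is not constant on tableaux of shape $\lambda$.*

*(ii) Whenever $\lambda\in\Lambda$ is a hook as in Theorem 1(c), $h(T)$ is not an affine function of $\alpha_T\in W_\lambda$.*

For qubits, both conditions are vacuous, so path-connectedness in every spin sector already gives semi-universality.

Path-connectedness holds for a Heisenberg Hamiltonian $\sum J_{ij}(i\,j)$ on any connected graph, for all couplings outside finitely many hyperplanes. Indeed, the edge transpositions generate $S_n$, so the union of their graphs of nonzero entries is connected, and each matrix entry is linear in the couplings.

The mixers can also be merged into one fixed Hamiltonian.

**Corollary 2.** *Let $H_M=\sum_j(2n)^{-j}X_j$. In Theorems 1 and 4, the algebra generated by $iH_M$ and $iH_P$ already contains $\mathfrak s_\lambda$ and $\mathfrak s$, respectively. In particular, for all $n\ge3$, all $d$ and all real $\varepsilon\ne0$, the 2-local Hamiltonian $H_M$ and the 3-local Hamiltonian*

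$$H_P=\sum_{j=1}^{n-1}(j\;\,j{+}1)+\varepsilon\big[(1\,2\,3)+(1\,3\,2)\big]$$

*are semi-universal on $n$ qudits.*

## Discussion

The second-order terms of $S_n$-CQA are needed for restricted universality only on exceptional diagrams. Across irreps, they can matter in addition only for conjugate pairs, for hooks and for relative phases. The first-order spectrum has many resonances, but a smaller Lie algebra requires them to be organized like the weights of a minuscule representation. Content vectors admit such an organization only in the cases of Theorem 1.

### Open Problems

(a) Our results concern reachability and give no bound on depth. How many first-order layers are needed to simulate one second-order layer?

(b) The Gaudin Hamiltonians $\sum_{j\ne i}(i\,j)/(z_i-z_j)$ commute, and the sum of their squares is a scalar. For real $z_i$, Theorem 2 therefore applies whenever their joint spectrum is simple. Are the exceptional diagrams the same for every such choice of $z$?

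(c) Which specific couplings, such as those of a uniform lattice, give a Heisenberg Hamiltonian that is path-connected in the Young basis?

---

# Supplemental Material

The *direction space* of a set is the span of the differences of its points. We write $\psi_0$ for the linear part of an affine map $\psi$.

## I. Completions of Spherical Spectra

In this section $W$ lies on a sphere, $|W|\ge2$, and $\mathfrak g=i\mathbb RI\oplus\mathfrak s$ is a completion of $W$. A nontrivial irreducible representation is *minuscule* if its weights form one Weyl orbit.

**Lemma I.1.**

1. *The diagonal matrices in $\mathfrak s$ form a Cartan subalgebra $\mathfrak h$. The weights have multiplicity one, and an affine map $\pi$ sends the weight set $\Omega$ bijectively onto $W$.*
2. *The module $\mathbb C^W$ is a tensor product of minuscule representations of the simple ideals $\mathfrak s_a$. Accordingly, $\Omega=\prod_a\Omega_a$.*
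3. *The algebra $\mathfrak g$ is generated by $\mathfrak t_W$ and $iH$ for some path-connected $H$.*

*Proof.* (1) The algebra $\mathfrak h$ contains the traceless part of $\mathfrak t_W$, which separates the basis vectors. Anything commuting with $\mathfrak h$ is therefore diagonal, so $\mathfrak h$ is maximal abelian in $\mathfrak s$. Each basis vector $|w\rangle$ has a weight $\omega_w$. Evaluate weights on the traceless parts of the coordinate functions and add back the means. This defines an affine map with $\pi(\omega_w)=w$.

(2) If $\omega_w$ were a convex combination of other weights, then $w$ would be a convex combination of other points of $W$. This is impossible on a sphere. Every weight is thus a vertex of the weight polytope, and these vertices form the Weyl orbit of the highest weight. The same then holds in each tensor factor.

(3) Choose $\eta\in\mathfrak h$ on which the roots take distinct nonzero values, and put $iH=\eta+\sum_{\alpha>0}(e_\alpha-e_\alpha^\dagger)$. The root vectors $e_\alpha$ have zero diagonal. Averaging $iH$ under conjugation by the closure of $\exp\mathfrak t_W$ shows that $\eta$ lies in the generated algebra. As in [4], polynomials in $\operatorname{ad}\eta$ then isolate every root vector in the complexification. So the generated algebra is $\mathfrak g$, and $H$ is path-connected by irreducibility. ∎

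We use the classification of minuscule representations [19]. Up to automorphisms of the algebra, and after absorbing the low-rank coincidences into the first line, each factor is one of the following. Weight sets are given in affine coordinates $y$.

- **(S)** The standard representation of $\mathfrak{su}(f)$, of $\mathfrak{sp}(f)$ with $f\ge4$ even, or of $\mathfrak{so}(f)$ with $f\ge6$ even.
- **(A)** The representation $\Lambda^k\mathbb C^N$ of $\mathfrak{su}(N)$, with $N\ge5$ and $2\le k\le N-2$. Its weights are $\Delta(k,N)$.
- **(B)** The spin representation of $\mathfrak{so}(2N+1)$, with $N\ge3$. Its weights are $\{0,1\}^N$.
- **(D)** A half-spin representation of $\mathfrak{so}(2N)$, with $N\ge5$. Its weights are the even-weight strings in $\{0,1\}^N$.
- **(E)** The 27-dimensional representation of $E_6$ or the 56-dimensional representation of $E_7$.

In the orthogonal and symplectic cases of (S), the invariant form has a unitary matrix and pairs the weight $\omega$ only with $-\omega$. These cases therefore give self-dual algebras.

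**Lemma I.2.** *Let $\psi$ be any affine map sending $\Omega$ into a sphere.*

1. *The map $\psi_0$ sends the direction spaces of different factors $\Omega_a$ to orthogonal subspaces.*
2. *On the direction space of a factor of type (A), (B) or (D), we have $|\psi_0y|^2=\sum_sc_sy_s^2$ for some real $c_s$. In type (E), $|\psi_0y|^2$ is a multiple of the Weyl-invariant form.*

*Proof.* Suppose that $\omega,\omega+x,\omega+y,\omega+x+y\in\Omega$. Their images are equidistant from the center of the sphere. The alternating sum of the four squared distances gives

$$\langle\psi_0x,\psi_0y\rangle=0. \tag{3}$$

This proves (1). It also proves (2) in type (B), by taking $x=e_s$ and $y=e_t$.

*Type (D).* For distinct $s,t,u,v$, equation (3) applies to $x=e_s\pm e_t$ and $y=e_u\pm e_v$, since a fifth bit can adjust the parity. Adding the four relations gives $\langle\psi_0e_s,\psi_0e_u\rangle=0$.

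*Type (A).* Put $a_s=\psi_0(e_s-e_1)$. Since $2\le k\le N-2$, equation (3) gives $\langle a_s-a_t,a_u-a_v\rangle=0$ for distinct $s,t,u,v$. Hence

$$c_s=\langle a_t-a_s,\;a_u-a_s\rangle$$

does not depend on the choice of distinct $t,u\ne s$. It follows that $|a_s-a_t|^2=c_s+c_t$. A quadratic form on the hyperplane $\sum y_s=0$ is determined by its values on the vectors $e_s-e_t$, which proves the claim.

*Type (E).* Normalize the roots to squared length 2 and fix a weight $\omega$. There are 16 roots $\alpha$ with $(\omega,\alpha)=1$ for $E_6$, and 27 for $E_7$. Two distinct such roots have inner product 0 or 1, because inner product $-1$ would give a root pairing to 2 with $\omega$. If all the inner products were 1, the Gram matrix would be nonsingular. This is impossible, as the number of these roots exceeds the rank.

So two of them, $\alpha$ and $\beta$, are orthogonal, and $\omega,\omega-\alpha,\omega-\beta,\omega-\alpha-\beta$ are weights. The roots orthogonal to $\alpha$ form a system $A_5$ or $D_6$. They therefore span $\alpha^\perp$, and the Weyl group is transitive on ordered orthogonal pairs of roots. Thus (3) holds for all such pairs, and every root is an eigenvector of $\psi_0^{\mathsf T}\psi_0$. Non-orthogonal roots have the same eigenvalue, and the Dynkin diagram is connected, so this operator is a scalar. ∎

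**Lemma I.3.** *Consider a factor $\Omega_a$ not of type (S).*

1. *In type (E), no affine function takes exactly two values on $\Omega_a$. In types (A), (B) and (D), such a function is an affine function of a single bit $y_s$.*
2. *The kernel of $\pi_0$ on the direction space of $\Omega_a$ is zero in types (B) and (E). In type (D) it is zero or a coordinate axis. In type (A) it is zero or a line spanned by a vector with no zero coordinate.*
3. *The image of $\Omega_a$ is a product in type (B), and also in type (D) when the kernel is nonzero.*

*Proof.* (1) Two real numbers form a sphere in $\mathbb R$, so Lemma I.2 applies to a two-valued function $\phi$. The form $\phi_0^2$ has rank one, which excludes type (E). Write $\phi_0=\sum p_sy_s$. In types (B) and (D) we obtain $p_sp_u=0$ for $s\ne u$.

In type (A) we obtain $(p_s-p_t)(p_u-p_v)=0$ for distinct indices. Choose $p_s\ne p_t$. All other coefficients are then equal, and we may take them to be zero because $\sum y_s$ is constant. Now $(p_s-p_u)(p_t-p_v)=0$ gives $p_sp_t=0$.

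(2) Apply Lemma I.2 to $\pi$. Since $\pi$ is injective on $\Omega$, the map $\pi_0$ kills no root. This settles types (B) and (E). In types (A) and (D) it gives $c_s+c_t>0$ for $s\ne t$, so at most one $c_s$ vanishes. This settles type (D).

In type (A), a kernel vector $y$ satisfies $\sum c_sy_sx_s=0$ whenever $\sum x_s=0$. Thus $c_sy_s=\theta$ is independent of $s$. If $\theta=0$, then $y$ has at most one nonzero coordinate and has sum zero, so $y=0$. Hence $y\mapsto\theta$ is injective on the kernel, and a nonzero kernel vector has no zero coordinate.

(3) In these cases the image is the vertex set of a rectangular box of dimension $N$ or $N-1$. ∎

**Proof of Theorem 2.** Suppose that $W$ has a proper completion. If $\mathfrak s$ is not simple, then $W$ is a product by Lemma I.2(1). If $\mathfrak s$ is orthogonal or symplectic of type (S), or is $E_7$, then $\Omega=-\Omega$ and $W$ is centrally symmetric. In the remaining cases, Lemmas I.2 and I.3 put $W$ in class 1, 3, 4 or 5.

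Conversely, each class has a proper completion. For a product $A+B$, take $\mathfrak s=\mathfrak{su}(\mathbb C^A)\oplus\mathfrak{su}(\mathbb C^B)$ on the tensor product. A centrally symmetric $W$ on a sphere does not contain its center of symmetry, so $|W|\ge4$ is even and a symplectic self-dual algebra works. In classes 3–5, identify $\mathbb C^W$ with the corresponding representation by matching points to weights. Affine functions on $W$ are then affine functions of the weight, so $\mathfrak t_W\subset i\mathbb RI\oplus\mathfrak h$. In every case Lemma I.1(3) supplies a path-connected $H$ that is not universal. ∎

## II. Proof of the Classification for QAOA

**Proof of Theorem 3.** Apply Lemma I.1 with $W=F$. Each bit of $F$ is a two-valued affine function on $\Omega=\prod\Omega_a$. By Lemma I.2(1), it depends on exactly one factor. This divides the bits into blocks and gives $F=\prod F_a$, where $F_a$ is the bijective image of $\Omega_a$.

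Choose a unitary isomorphism from $\mathbb C^F$ to the tensor product of the minuscule modules. Weight spaces are one-dimensional, so it sends each basis vector to a product of standard weight vectors times a phase. These phases form the diagonal unitary in the statement.

A factor of type (S) is unitary or self-dual. In the self-dual case $F_a=c-F_a$, and $c=(1,\dots,1)$ because every bit takes both values.

For any other factor, Lemma I.3(1) excludes type (E) and shows that each bit of the block is $y_s$ or $1-y_s$ for some $s$. Flip the bits of the second kind. Since $F$ is reduced, different bits have different indices $s$. The bits separate the points of $\Omega_a$. Hence all $N$ indices occur in type (B), and at least $N-1$ occur in types (A) and (D). Type (A) gives the first two rows of the table. Types (B) and (D) give the last two. ∎

## III. Geometry of Content Vectors

In this section $f^\lambda\ge2$, so $\lambda$ has at least two rows and two columns. Write $w_1,\dots,w_n$ for the coordinates on $\mathbb R^n$. On $W_\lambda$ we have $w_1=0$, and $w_2$ takes exactly the two values $\pm1$. Let $L_\lambda$ be the direction space of $W_\lambda$.

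A *face* of a finite set is the subset on which some linear function is maximal. A face of a face is a face. Among the corners of $\lambda$, the top one has the largest content and the bottom one has the smallest. Consequently, if $\mu$ is obtained by deleting either of these corners, then maximizing or minimizing $w_n$ gives a face $W_\mu\times\{\text{point}\}$ of $W_\lambda$.

**Lemma III.1.**

1. *The space $L_\lambda$ is spanned by the vectors $e_j-e_{j+1}$ with $2\le j\le n-1$ if $\lambda$ is not a rectangle, and with $2\le j\le n-2$ if it is.*
2. *If $\mu\vdash n$ and $W_\mu=W_\lambda+c$, then $\mu=\lambda$ and $c=0$. In particular, $W_\lambda$ is centrally symmetric only if $\lambda=\lambda'$, and the symmetry is then $T\mapsto T'$.*

*Proof.* (1) View a tableau as a chain of subdiagrams. Exchanging $j$ and $j+1$ changes only the subdiagram of size $j$, and it changes the content vector by a nonzero multiple of $e_j-e_{j+1}$. These exchanges connect all tableaux. So $L_\lambda$ is spanned by those $e_j-e_{j+1}$ for which $\lambda$ has more than one subdiagram of size $j$.

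Suppose that $2\le j\le n-1$ and that $\nu$ is the only subdiagram of size $j$. Then each box of $\nu$ precedes each box of $\lambda/\nu$ in every tableau, so it lies weakly above and weakly to the left of that box. After transposing, assume that $\nu$ contains the box $(1,2)$. Then $\nu$ contains the whole first column. In particular it contains $(2,1)$, and hence the whole first row. The only possible box of $\lambda/\nu$ is now $(\lambda_1',\lambda_1)$. So $\lambda$ is a rectangle and $j=n-1$. Conversely, a rectangle has only one subdiagram of size $n-1$.

(2) Both $|w|^2$ and $|w+c|^2$ are constant on $W_\lambda$, so $c\perp L_\lambda$. Comparing the first two coordinates of the two sets gives $c_1=c_2=0$. By (1), either $c=0$, or both diagrams are rectangles and only $c_n$ is nonzero.

If $c=0$, then $\mu=\lambda$ because content vectors determine tableaux. In the other case the two rectangles agree after their corners are deleted. They then have the same first row and column, so they are equal, which forces $c=0$. The last assertion follows from $-W_\lambda=W_{\lambda'}$. ∎

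**Lemma III.2.** *The set $W_\lambda$ is not a product.*

*Proof.* We use induction on $n$. For $n=3$ the set has two points. Let $n\ge4$. If $\lambda$ is a rectangle, then deleting its corner gives a congruent set, and the induction hypothesis applies.

Otherwise the top and bottom corners are distinct. Deleting the top corner leaves a rectangle only if $\lambda$ has the form $(q+1,q,\dots,q)$. Deleting the bottom corner does so only if $\lambda$ has the form $(q,\dots,q,1)$. The only non-rectangle of both forms is $(2,1)$. Hence one of the two deletions gives a non-rectangular diagram $\mu$. By Lemma III.1, the corresponding face has direction space

$$L=\{w\in L_\lambda:w_n=0\}.$$

Suppose that $W_\lambda=A+B$ is a product. The face has the form $A_0+B_0$ with $A_0\subset A$ and $B_0\subset B$. By induction one of these is a single point, say $B_0$. The direction space of $A$ then contains $L$. That of $B$ is a nonzero subspace of $L_\lambda$ orthogonal to $L$, so it is spanned by $(0,1,\dots,1,2-n)$.

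Thus $w_2$ is nonconstant on both $A$ and $B$. It takes at least three values on $A+B$, contradicting $w_2=\pm1$. ∎

**Lemma III.3.** *If $\lambda$ is not a hook and $n\ge5$, then $W_\lambda$ has a face consisting of exactly the four vertices of a rectangle.*

*Proof.* A non-hook with more than four boxes has a top or bottom corner other than the box $(2,2)$. Deleting that corner leaves a non-hook. Repeating this, we reach $(3,2)$ or its conjugate. It therefore suffices to treat $W_{(3,2)}$, which consists of $(0,1,2,-1,0)$ and the four points

$$(0,1,-1,2,0),\quad(0,-1,1,2,0),\quad(0,1,-1,0,2),\quad(0,-1,1,0,2).$$

These four points form a rectangle, and they are the minimizers of $w_2+w_3$. ∎

## IV. Proof of Restricted Universality

**Proof of Theorem 1.** Let $i\mathbb RI\oplus\mathfrak s$ be any completion of $W_\lambda$. By Lemmas I.2(1) and III.2, $\mathfrak s$ is simple.

Suppose first that it has type (S). If it is unitary, we are in case (a). Otherwise it is self-dual and $f^\lambda\ge4$, so $n\ge5$. Lemma III.1(2) then gives case (b).

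From now on suppose that $\mathfrak s$ is not of type (S). Then $f^\lambda\ge8$, so again $n\ge5$.

*Non-hooks.* We derive a contradiction. The function $w_2$ is two-valued, so Lemma I.3(1) excludes type (E). Since $W_\lambda$ is not a product, Lemma I.3(3) excludes type (B) and shows that $\pi_0$ is injective in type (D). In type (A), $w_2\circ\pi$ is a nonconstant affine function of one bit $y_s$. Every vector in $\ker\pi_0$ therefore has $y_s=0$, and $\pi_0$ is injective by Lemma I.3(2). Hence $W_\lambda$ is affinely equivalent to $\Delta(k,N)$ or to the set of even-weight strings.

In either set, two distinct strings differ in an even number $2j$ of positions. The number of unordered pairs with the same sum as these two is $\frac12\binom{2j}{j}$ in the first set and $2^{2j-2}$ in the second. This number is 1 for $j=1$ and at least 3 for $j\ge2$, so it is never 2.

The two diagonals of the face in Lemma III.3, however, have the same sum. Every pair with that sum must lie in the face, so exactly two pairs have it. This is the contradiction.

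*Hooks.* Let $\lambda=(n-k,1^k)$. By (1), $\mathfrak t_{W_\lambda}=\mathfrak t_F$ for the reduced set $F=\Delta(k,n-1)$. By Lemma I.1(3) and Theorem 3, flipping some bits turns $F$ into a set from the table, with a single block. Only the first row lies in a hyperplane, so that row applies. The only affine relation on $F$ is $\sum x_j=k$, so either no bit or every bit was flipped. Flipping every bit is the particle–hole transformation, which preserves the algebra of one-body operators up to signs of basis vectors. This gives case (c).

Finally, every listed algebra, together with $i\mathbb RI$, is a completion of $W_\lambda$. This follows from $\alpha_{T'}=-\alpha_T$ in case (b) and from (1) in case (c). By Lemma I.1(3), each occurs for some $H_P$. ∎

**Proof of Corollary 1.** Let $\mathfrak g$ be generated by the algebras $U^j\mathfrak t_{W_\lambda}U^{-j}$ for $j\in\mathbb Z$. The group in question contains the connected group with Lie algebra $\mathfrak g$. The minimal $\mathfrak g$-invariant subspaces are the coordinate subspaces of a partition of the tableaux. Since $U$ normalizes $\mathfrak g$, it permutes them. If there is only one block, then $\mathfrak g$ is a completion, and it equals $\mathfrak u(S^\lambda)$ by the preceding proof. ∎

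## V. Proof of Semi-Universality

We compare irreps in pairs, as in [9, 11].

**Proof of Theorem 4.** The generated algebra is the direct sum of its center and $\mathfrak s$. On each $S^\lambda$ the center acts by scalars, and $\mathfrak s$ maps onto the simple algebra $\mathfrak s_\lambda$. So exactly one simple ideal acts nontrivially there.

Suppose that $\lambda\ne\mu$ share the ideal $\mathfrak a$. On both irreps, $iX_j$ differs from its $\mathfrak a$-component by a scalar.

*Claim. If $S^\mu$ is isomorphic as an $\mathfrak a$-module to $S^\lambda$ or to its dual, then $\mu=\lambda'$ and $h(T)+h(T')$ is constant on tableaux of shape $\lambda$.*

Comparing the joint spectra of the $\mathfrak a$-components gives $W_\mu=\pm W_\lambda+c$. By Lemma III.1(2), the sign is negative, $\mu=\lambda'$ and $c=0$. The invariant pairing between the two modules matches $v_T$ only with $v_{T'}$. The diagonal entries at $T$ and $T'$ of any element of $\mathfrak a$ thus sum to zero. On each irrep $iH_P$ differs from its $\mathfrak a$-component by a scalar, which proves the claim.

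The hypothesis of the claim holds if both diagrams are in case (a) of Theorem 1. It also holds if one of them is in case (b) and $n\ge6$. Indeed, that diagram contains $(3,2,1)$ or $(4,1,1,1)$, so its dimension $f$ is at least 16. Then $\mathfrak a$ is $\mathfrak{so}(f)$ or $\mathfrak{sp}(f)$, and the other diagram must be in case (b) with the same algebra. In these dimensions every automorphism preserves the standard module.

Now suppose that $\mu$ is not a hook and that neither of these situations occurs. The only self-conjugate diagram of size 5 is a hook, so $\mu$ is in case (a). The diagram $\lambda$ is either in case (c), or is $(3,1,1)$ in case (b). In both cases $n\ge5$, and $\mathfrak a\cong\mathfrak{su}(f^\mu)$ forces $f^\mu=n-1$.

A combination $\sum\beta_jX_j$ is a scalar on either irrep exactly when its $\mathfrak a$-component vanishes. Hence $L_\mu=L_\lambda$, which has dimension $n-2$. The $n-1$ points of $W_\mu$ are then affinely independent, contradicting Lemma III.3. This proves the first part of the theorem.

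Now assume (i) and (ii). In case (b), the diagonal entries at $T$ and $T'$ of every element of $\mathfrak s_\lambda$ sum to zero, so (i) excludes this case. In case (c), the diagonal of every element is affine in the occupation numbers, and hence in $\alpha_T$ by (1). So (ii) excludes this case too. All irreps are therefore in case (a).

By the claim and (i), no two irreps of dimension at least 3 share an ideal. The diagrams of dimension 2 are $(2,1)$ and $(2,2)$. They are self-conjugate, so by the claim they cannot share an ideal with another diagram either. Thus $\mathfrak s=\bigoplus_{\lambda\in\Lambda}\mathfrak{su}(S^\lambda)$. ∎

**Proof of Corollary 2.** For tableaux $T,U$ of the same shape, the matrix unit $|v_T\rangle\langle v_U|$ is an eigenvector of $\operatorname{ad}X_j$. Its eigenvalue is the integer $\delta_j=\alpha_T(j)-\alpha_U(j)$, and $|\delta_j|\le n-1$. The corresponding eigenvalue $\sum_j(2n)^{-j}\delta_j$ of $\operatorname{ad}H_M$ determines all the $\delta_j$. So each $\operatorname{ad}X_j$ is a polynomial in $\operatorname{ad}H_M$.

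The complex Lie algebra $\mathfrak k$ generated by $H_M$ and $H_P$ is therefore normalized by the $X_j$. The complexification of the full algebra is $\mathfrak k+\operatorname{span}(I,X_2,\dots,X_n)$, and its derived algebra lies in $\mathfrak k$. Taking skew-Hermitian parts proves the first assertion.

For the second, let $H_S=\sum_j(j\;\,j{+}1)$. By Young's orthogonal form [17], $H_S$ is path-connected on every irrep, as noted in [1]. The same form gives the diagonal entry of $(j\;\,j{+}1)$ at $T$ as

$$\frac1{\alpha_T(j+1)-\alpha_T(j)}.$$

This entry changes sign under transposition. On a hook it is affine in the bits. For $j=1$ it equals $1-2x_2$. For $j\ge2$ it takes the values $1,-1/j,1/j,-1$ at $(x_j,x_{j+1})=(0,0),(0,1),(1,0),(1,1)$. So $H_S$ contributes to neither (i) nor (ii).

The remaining term is $(1\,2\,3)+(1\,3\,2)=X_2X_3$, which is diagonal. Its eigenvalue is $2$ if $1,2,3$ lie in one row or one column, and $-1$ otherwise. This is invariant under transposition, and both values occur whenever $f^\lambda\ge3$. Hence (i) holds.

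On a hook the eigenvalue is $2-3(x_2-x_3)^2$. When $2\le k\le n-3$, the set of strings contains a square with sides $e_2-e_4$ and $e_3-e_5$. The alternating sum of the eigenvalue over this square is nonzero, so it is not affine. Hence (ii) holds, and Theorem 4 applies. ∎

*Remark.* In compact form, Marin's Théorème A [9] identifies the semisimple part of the algebra generated by all transpositions with

$$\mathfrak m=\mathfrak{su}(n-1)\;\oplus\bigoplus_{\{\lambda,\lambda'\},\ \lambda\ne\lambda'}\mathfrak{su}(S^\lambda)\;\oplus\bigoplus_{\lambda=\lambda'}\mathfrak{osp}(S^\lambda).$$

The sums run over non-hooks, and $\mathfrak{osp}(S^\lambda)$ preserves the form arising from $S^\lambda\cong S^\lambda\otimes\mathrm{sgn}$. Containment in $\mathfrak m$ is the elementary half of that theorem. The other half follows by taking $H_P=H_S$ above. Theorem 1 shows that $\mathfrak s\subset\mathfrak m$ maps onto each summand, since an irreducible algebra preserves at most one bilinear form up to scale. Theorem 4 shows that different summands come from different ideals of $\mathfrak s$. Hence $\mathfrak s=\mathfrak m$.
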